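\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\perm}{perm}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\trace}{tr}
\newcommand{\permB}{\perm_{\mathrm{B}}}
\newcommand{\permBM}[1]{\perm_{\mathrm{B},#1}}
\newcommand{\HB}{H_{\mathrm{B}}}
\newcommand{\Hc}{H_{\mathrm{c}}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mD}{\mathbf{D}}
\newcommand{\mR}{\mathbf{R}}
\newcommand{\mX}{\mathbf{X}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\gG}{\mathsf{G}}
\newcommand{\Sn}{\mathcal{S}_n}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\defeq}{\triangleq}

\begin{document}

\title{Double-Cover-Based Criteria for the Accuracy of the
       Bethe Permanent of Arbitrary Non-negative Matrices}
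\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ng and Vontobel expressed the degree-2 Bethe permanent through the cycles
formed by two random permutations, and proposed it as a guide to the error of
the Bethe permanent. We study what these cycles reveal for an arbitrary
non-negative matrix of size $n\times n$ with positive permanent. First, the
Bethe permanent is accurate to a factor $\e^{o(n)}$ if and only if, after a
change of the Gibbs distribution of relative entropy $o(n)$, two independent
samples form $o(n)$ cycles on average. Second, the ratio of the permanent to
the Bethe permanent is at most the eighth power of an exponential moment of the
number of cycles, where now fixed points are counted as cycles. Third, the
degree-$M$ Bethe permanent itself gives no such guarantee for any fixed $M$: it
can be within a factor $\e^2$ of the permanent while the Bethe permanent is
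exponentially smaller.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $\mA=(a_{i,j})$ be a non-negative matrix of size $n\times n$, and let $\Sn$
be the set of permutations of $[n]\defeq\{1,\ldots,n\}$. We assume throughout
that the permanent
\begin{align*}
  \perm(\mA)\defeq\sum_{\sigma\in\Sn}\prod_{i\in[n]}a_{i,\sigma(i)}
\end{align*}
is positive. Then $p(\sigma)\defeq\prod_i a_{i,\sigma(i)}/\perm(\mA)$ is a
probability mass function (pmf) on $\Sn$, called the Gibbs distribution.

The Bethe permanent $\permB(\mA)$ is an efficiently computable approximation of
$\perm(\mA)$~\cite{Von13a}. Its logarithmic error
\begin{align*}
  \Delta(\mA)\defeq\ln\frac{\perm(\mA)}{\permB(\mA)}
\end{align*}
lies between $0$ and $\frac n2\ln2$, and both values occur~\cite{Gur11,AR19}.
One would like to know which property of $\mA$ makes this error small.

Graph covers suggest an answer. The degree-$M$ Bethe permanent
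$\permBM{M}(\mA)$ is the $M$-th root of the average permanent of the $M$-covers
of $\mA$, and $\limsup_M\permBM{M}(\mA)=\permB(\mA)$~\cite{Von13a,Von13b}. For
$M=2$, Ng and Vontobel~\cite{NV22} proved that
\begin{align}
  \frac{\permBM{2}(\mA)^2}{\perm(\mA)^2}
  =\sum_{\sigma_1,\sigma_2\in\Sn}p(\sigma_1)\,p(\sigma_2)\,
   2^{-c(\sigma_1,\sigma_2)},
  \label{eq:NV}
\end{align}
where $c(\sigma_1,\sigma_2)$ counts the cycles of $\sigma_1\circ\sigma_2^{-1}$
that are not fixed points. For the all-one matrix, they found that the passage
to double covers accounts for about half of $\Delta(\mA)$, and they proposed to
study $\Delta(\mA)$ through these cycles. The topic of the present paper is how
far this is possible without assumptions on~$\mA$.

By the Gibbs variational principle, \eqref{eq:NV} is equivalent to
\begin{align}
  \ln\frac{\perm(\mA)}{\permBM{2}(\mA)}
  =\frac12\min_Q\Bigl[\KL(Q\|p\otimes p)+\ln2\cdot\E_Q[c]\Bigr],
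  \label{eq:var}
\end{align}
where $Q$ ranges over the pmfs on $\Sn\times\Sn$ and $\KL$ is the relative
entropy. We restrict this minimization to $Q=\nu\otimes\nu$, i.e., we require
the two sheets of the cover to be independent and identically distributed.
Writing $\bar c(\nu)\defeq\E_{\nu\otimes\nu}[c]$, we obtain
\begin{align}
  \Delta_2(\mA)\defeq
  \min_\nu\Bigl[\KL(\nu\|p)+\frac{\ln2}{2}\cdot\bar c(\nu)\Bigr].
  \label{eq:Delta2}
\end{align}
Our results are as follows.
\begin{itemize}

\item For any sequence of matrices $\mA$ of growing size,
  \begin{align}
    \Delta(\mA)=o(n)\quad\Longleftrightarrow\quad\Delta_2(\mA)=o(n).
    \label{eq:iff}
  \end{align}
  Both implications come with explicit bounds (Theorem~\ref{thm:main}). In
  particular, if two samples from $p$ form $o(n)$ cycles on average, then the
  Bethe permanent is accurate to a subexponential factor.

\item Let $f(\sigma_1,\sigma_2)$ count the fixed points of
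  $\sigma_1\circ\sigma_2^{-1}$. For every $\mA$,
  \begin{align}
    \frac{\perm(\mA)}{\permB(\mA)}
    \le\Bigl(\E_{p\otimes p}\bigl[3^{\,c+f}\bigr]\Bigr)^{8}
    \label{eq:moment}
  \end{align}
  (Theorem~\ref{thm:moment}). There is no error term that depends on $n$, so
  the bound is also informative when the ratio is only polynomially large.

\item The restriction from \eqref{eq:var} to \eqref{eq:Delta2} is necessary,
  and a larger fixed cover degree is no substitute for it. For every $k$ there
  are matrices with $\perm(\mA)\le\e^2\permBM{M}(\mA)$ for all $M\le k$ and
  with $\Delta(\mA)=\Omega(n/k^2)$ (Theorem~\ref{thm:counter}).

\end{itemize}

Earlier double-cover analyses gave precise asymptotics for particular families:
all-one and i.i.d.\ matrices in~\cite{NV22}, and block-structured matrices
in~\cite{WV26}. Worst-case bounds for every cover degree appear
in~\cite{HKV24}, and matrices whose error is close to the worst case are
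analyzed in~\cite{Ana26,NP26}.

The results closest to \eqref{eq:iff} concern the support graph of $\mA$. The
error is $o(n)$ for locally tree-like regular bipartite graphs~\cite{ACFK16},
and Dong and Jain~\cite{DJ26} proved the sharp bound
$\Delta(\mA)\le\frac{2n}{g}\ln2$ for support graphs of girth $g$. Conversely,
Csikv\'ari~\cite{Csi16} showed that short cycles force a linear error in
vertex-transitive bipartite graphs of fixed degree. For graphs of large girth,
our rate is much weaker than the rate in~\cite{DJ26}. However, \eqref{eq:iff}
is a necessary and sufficient condition, it takes the weights into account, and
it applies equally to matrices without zero entries.

The rest of the paper is organized as follows. Section~\ref{sec:entropy}
expresses $\Delta(\mA)$ in terms of entropies.
Sections~\ref{sec:exp} and~\ref{sec:all} establish \eqref{eq:iff}
and~\eqref{eq:moment}, Section~\ref{sec:counter} presents the counterexample,
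and Section~\ref{sec:conclusion} lists what remains open. The longer proofs are
in the appendices.

Our main tools are a trace identity for the Hessian of the Bethe entropy and a
bound on a fractional moment of a Gaussian determinant. We indicate related
techniques where these tools are used.

\section{Entropy Representation}
\label{sec:entropy}

We identify $\sigma\in\Sn$ with the perfect matching $\{(i,\sigma(i))\}$ of the
complete bipartite graph on $n$ rows and $n$ columns. A cycle $C$ of this graph
has \emph{size} $k$ if it visits $k$ rows. Its $2k$ edges split into two
matchings $C'$ and $C''$, called its \emph{halves}. Note that
$c(\sigma_1,\sigma_2)$ is the number of cycles in $\sigma_1\cup\sigma_2$. For a
pmf $\nu$ on $\Sn$ and an edge set $F$, let $\nu[F]$ be the probability that
$F\subseteq\sigma$. Then
\begin{align}
  \bar c(\nu)=2\sum_C\nu[C']\cdot\nu[C''].
  \label{eq:cbar}
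\end{align}

For a probability vector $\vx$, let $H(\vx)$ be its entropy and let
\begin{align*}
  S(\vx)\defeq H(\vx)+\sum_j(1-x_j)\ln(1-x_j).
\end{align*}
The function $S$ is non-negative and concave on the probability
simplex~\cite{Von13a}. For a doubly stochastic matrix $\mX=(x_{i,j})$ with rows
$\vx_1,\ldots,\vx_n$, we define $\mX^F\defeq\prod_{e\in F}x_e$ and
\begin{align*}
  \HB(\mX)&\defeq\sum_iS(\vx_i)=\sum_iH(\vx_i)-\Hc(\mX),\\
  \Hc(\mX)&\defeq-\sum_{i,j}(1-x_{i,j})\ln(1-x_{i,j}).
\end{align*}
Because $0\le-(1-x)\ln(1-x)\le x$, we have $0\le\Hc(\mX)\le n$. The Bethe
permanent is given by~\cite{Von13a}
\begin{align}
  \ln\permB(\mA)=\max_{\mX}\Bigl[\HB(\mX)+\sum_{i,j}x_{i,j}\ln a_{i,j}\Bigr],
  \label{eq:Bethe}
\end{align}
where $\mX$ ranges over the doubly stochastic matrices that vanish wherever
$\mA$ does. An $M$-cover of $\mA$ is obtained by replacing every entry
$a_{i,j}$ by $a_{i,j}$ times a permutation matrix of size $M\times M$. In the
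average that defines $\permBM{M}(\mA)$, these permutation matrices are
independent and uniform.

The \emph{marginal matrix} $\mX$ of a pmf $\nu$ has the entries
$x_e\defeq\nu[\{e\}]$. The \emph{entropy gap} of $\nu$ is
\begin{align*}
  \Gamma(\nu)\defeq H(\nu)-\HB(\mX).
\end{align*}
If $\KL(\nu\|p)$ is finite, then
\begin{align*}
  \ln\perm(\mA)=\KL(\nu\|p)+H(\nu)+\sum_{i,j}x_{i,j}\ln a_{i,j}.
\end{align*}
Together with \eqref{eq:Bethe}, this gives
\begin{align}
  \Delta(\mA)\le\KL(\nu\|p)+\Gamma(\nu),
  \label{eq:split}
\end{align}
with equality if the marginal matrix of $\nu$ attains the maximum
in~\eqref{eq:Bethe}.

\section{Double-Cover-Based Criteria: \\ Exponential Scale}
\label{sec:exp}

We compare the entropy gap with the mean number of cycles. The first direction
holds for every pmf.

\begin{proposition}
\label{prop:upper}
For every pmf $\nu$ on $\Sn$ and every integer $L\ge2$, it holds that
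\begin{align*}
  \Gamma(\nu)\le\frac{3n}{L}+\frac{L^{L+2}}{4}\sqrt{n\cdot\bar c(\nu)}.
\end{align*}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

The difficulty is that the support graph may contain many short cycles even if
two samples rarely form one. The proof has three steps.
\begin{itemize}

\item For every row $i$, we reveal a list that contains $\sigma(i)$ and $L-1$
  independent decoys. On average, this lowers the entropy gap by at most $n/L$.

\item We mark one half of every short cycle. A suitable marking and the
  Cauchy--Schwarz inequality bound, in terms of $\bar c(\nu)$, how often
  $\sigma$ contains a marked half whose other half appears in the lists.

\item We maximize the entropy gap minus a penalty for marked halves. A trace
  computation shows that a maximizer with connected support has at most $L$
  rows, and such a maximizer is nearly deterministic.

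\end{itemize}

The converse direction holds for pmfs of maximal entropy.

\begin{proposition}
\label{prop:lower}
Let $\mX$ be doubly stochastic, and let $\nu$ have maximal entropy among the
pmfs on $\Sn$ with marginal matrix $\mX$. Then $\Gamma(\nu)\ge0$, and for every
integer $L\ge2$ it holds that
\begin{align*}
  \bar c(\nu)\le\frac{5n}{L}+2L\,\e^{2L^2}\cdot\Gamma(\nu).
\end{align*}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

These two propositions yield our main result.

\begin{theorem}
\label{thm:main}
Let $\mA$ be a non-negative matrix of size $n\times n$ with positive permanent.
For every integer $L\ge2$, it holds that
\begin{align}
  \Delta(\mA)&\le\frac{3n}{L}+L^{L+2}\sqrt{n\cdot\Delta_2(\mA)},
  \label{eq:main1}\\
  \Delta_2(\mA)&\le\frac{2n}{L}+L\,\e^{2L^2}\cdot\Delta(\mA).
  \label{eq:main2}
\end{align}
Consequently, \eqref{eq:iff} holds for every sequence of such matrices.
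\end{theorem}

\begin{proof}
Let $\nu$ attain the minimum in \eqref{eq:Delta2}. Then
$\KL(\nu\|p)\le\Delta_2(\mA)$ and $\bar c(\nu)\le4\Delta_2(\mA)$. By
\eqref{eq:split} and Proposition~\ref{prop:upper},
\begin{align*}
  \Delta(\mA)\le\Delta_2(\mA)+\frac{3n}{L}
    +\frac{L^{L+2}}{2}\sqrt{n\cdot\Delta_2(\mA)}.
\end{align*}
The choice $\nu=p$ in \eqref{eq:Delta2} shows that $\Delta_2(\mA)\le n$. Hence
$\Delta_2(\mA)\le\sqrt{n\cdot\Delta_2(\mA)}$, and \eqref{eq:main1} follows.

Now let $\mX$ attain the maximum in \eqref{eq:Bethe}, and let $\nu$ be as in
Proposition~\ref{prop:lower}. (It exists by the Birkhoff--von Neumann theorem.)
Then $\Delta(\mA)=\KL(\nu\|p)+\Gamma(\nu)$, and both terms are non-negative.
Inserting $\nu$ into \eqref{eq:Delta2} gives \eqref{eq:main2}.

For \eqref{eq:iff}, divide by $n$, let $n\to\infty$, and then let $L\to\infty$.
\end{proof}

Choosing $\nu=p$ in \eqref{eq:split} and optimizing over $L$ in
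Proposition~\ref{prop:upper} gives a bound that involves no minimization.
Namely, if $\bar c(p)\le\epsilon n$, then, uniformly in $\mA$ and $n$ as
$\epsilon\to0$,
\begin{align*}
  \Delta(\mA)=O\Bigl(n\cdot\frac{\ln\ln(1/\epsilon)}{\ln(1/\epsilon)}\Bigr).
\end{align*}

\section{Double-Cover-Based Criteria: \\ All Scales}
\label{sec:all}

Theorem~\ref{thm:main} does not resolve errors of order $\ln n$, such as the
error for the all-one matrix. For such errors we use random determinants. Let
$\mR$ be the matrix with entries $\sqrt{a_{i,j}}\,\xi_{i,j}$, where the
$\xi_{i,j}$ are independent real standard Gaussian variables. Then
$\det(\mR)^2$ is an unbiased estimator of $\perm(\mA)$. It is Barvinok's
version~\cite{Bar99} of the Godsil--Gutman estimator~\cite{GG81}.

\begin{proposition}
\label{prop:det}
It holds that
\begin{align*}
  \E\bigl[|\det(\mR)|^{2/9}\bigr]\le\permB(\mA)^{1/9}.
\end{align*}
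\end{proposition}

\begin{proof}
See Appendix~\ref{app:det}.
\end{proof}

By Markov's inequality, the estimator exceeds $t\cdot\permB(\mA)$ with
probability at most $t^{-1/9}$. Thus, on every matrix, its typical value is at
most a constant times the deterministic lower bound $\permB(\mA)$. If that
bound is far below the mean $\perm(\mA)$, then the second moment of the
estimator must be large. This second moment is a sum of the same form
as~\eqref{eq:NV}.

\begin{theorem}
\label{thm:moment}
Let $\mA$ be a non-negative matrix of size $n\times n$ with positive permanent.
It holds that
\begin{align*}
  \frac{\perm(\mA)}{\permB(\mA)}\le\kappa(\mA)^8,
\end{align*}
where
\begin{align*}
  \kappa(\mA)\defeq\sum_{\sigma_1,\sigma_2\in\Sn}p(\sigma_1)\,p(\sigma_2)\,
    3^{\,c(\sigma_1,\sigma_2)+f(\sigma_1,\sigma_2)}.
\end{align*}
\end{theorem}

\begin{proof}
Let $U\defeq\det(\mR)^2$, so that $\E[U]=\perm(\mA)$. We compute $\E[U^2]$ in
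the same way as is done for random signs in~\cite{KKLLL93}.

A quadruple of permutations contributes to $\E[U^2]$ only if it uses every edge
an even number of times. Its union then consists of isolated edges that are
used four times and of cycles whose edges are used twice. An isolated edge $e$
contributes $3a_e^2$. On a cycle $C$, two of the permutations use $C'$ and two
use $C''$, so the signs cancel and the contribution is $6\prod_{e\in C}a_e$.
The corresponding contributions to $\perm(\mA)^2$ are $a_e^2$ and
$2\prod_{e\in C}a_e$. Therefore, $\E[U^2]=\kappa(\mA)\perm(\mA)^2$.

H\"older's inequality and Proposition~\ref{prop:det} now give
\begin{align*}
  \perm(\mA)^{17}&\le\E\bigl[U^{1/9}\bigr]^9\cdot\E\bigl[U^2\bigr]^8\\
  &\le\permB(\mA)\cdot\kappa(\mA)^8\cdot\perm(\mA)^{16}.\qedhere
\end{align*}
\end{proof}

For the all-one matrix, $\kappa(\mA)=\binom{n+2}{2}$, whereas
$\perm(\mA)/\permB(\mA)\sim\sqrt{2\pi n/\e}$~\cite{Von13a}. So the exponent $8$
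cannot be lowered below $1/4$.

\section{Covers of Fixed Degree: \\ A Counterexample}
\label{sec:counter}

For integers $k,N\ge2$, consider the following directed graph on $n=2kN+1$
vertices.
\begin{itemize}
\item There are one hub and $k$ branches. Every branch consists of $N$ layers
  with two vertices each.
\item Within a branch, there are arcs from both vertices of a layer to both
  vertices of the next layer.
\item There are arcs from the hub to all vertices in first layers, and from all
  vertices in last layers to the hub.
\item Every vertex except the hub has a self-loop.
\end{itemize}

\begin{theorem}
\label{thm:counter}
The adjacency matrix $\mA$ of this graph satisfies
\begin{align*}
  \frac{\perm(\mA)}{\permBM{M}(\mA)}&\le\e^2\qquad\text{for all }M\in[k],\\
  \frac{\perm(\mA)}{\permB(\mA)}&\ge\exp\Bigl(\frac{N-1}{8k}\Bigr).
\end{align*}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:counter}.
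\end{proof}

Here a permutation is a route through one branch. Routes through different
branches form a single cycle, whereas two random routes through the same branch
form $\Theta(N)$ cycles. The minimization in \eqref{eq:var} can place the two
sheets in different branches at a bounded cost. The minimization in
\eqref{eq:Delta2} cannot, because two i.i.d.\ samples choose the same branch
with probability at least $1/k$.

\section{Conclusion}
\label{sec:conclusion}

We end with the questions that our results leave open.
\begin{itemize}

\item Theorem~\ref{thm:main} characterizes subexponential error, but its
  dependence on $L$ is probably far from optimal. We conjecture that
  $\Delta(\mA)=O(\bar c(p))$ with an absolute constant. We have not proven
  this.

\item The fixed points in Theorem~\ref{thm:moment} make the bound weak when
  many marginals are large, e.g., for the identity matrix. We do not know
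  whether they can be omitted at the price of a larger exponent.

\item By Theorem~\ref{thm:counter}, covers of degree $o(\sqrt n)$ can miss an
  unbounded error $\Delta(\mA)$. We do not know the smallest degree that always
  captures a constant fraction of $\Delta(\mA)$.

\end{itemize}

\appendices

\section{Proof of Proposition~\ref{prop:upper}}
\label{app:upper}

Fix $L\ge2$. A cycle is \emph{short} if its size is at most $L$. A
\emph{marking} of a bipartite graph selects one half of each of its short
cycles.

The perturbations in the first lemma are infinitesimal steps of Eldan's
stochastic localization~\cite{Eld13}. The use of $\Hc$ as a correction term has
a counterpart in~\cite{DJ26}, where the argument is based on information flows.

\begin{lemma}
\label{lem:marked}
Let $\gG$ be a bipartite graph with $n$ rows, $n$ columns, and a marking. Let
$b_\gG(\sigma)$ be the number of short cycles of $\gG$ whose marked half is
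contained in $\sigma$. Every pmf $\nu$ on the perfect matchings of $\gG$
satisfies
\begin{align*}
  \Gamma(\nu)\le\frac{2n}{L}+L\ln L\cdot\E_\nu[b_\gG].
\end{align*}
\end{lemma}

\begin{proof}
Since $\Hc\le n$, it suffices to show that
\begin{align*}
  \Phi(\nu)\defeq\Gamma(\nu)-\frac{\Hc(\mX)}{L}-L\ln L\cdot\E_\nu[b_\gG]
  \le\frac nL.
\end{align*}
We use induction on $n$. By compactness, we may assume that $\nu$ maximizes
$\Phi$. Let $E\defeq\{e:x_e>0\}$. There are three cases, of which the second
includes $n=1$.

\emph{Case 1: the graph with edge set $E$ is disconnected.} Split the vertices
into two non-empty parts that are not joined by an edge of $E$. Each part has
as many rows as columns. Let $\nu_1$ and $\nu_2$ be the laws of the
restrictions of $\sigma$ to the two induced subgraphs of $\gG$, which inherit
the marking. Entropy is subadditive, $\HB$ and $\Hc$ are additive, and $b_\gG$
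is at least the sum of the two corresponding counts. Hence
$\Phi(\nu)\le\Phi(\nu_1)+\Phi(\nu_2)\le n/L$.

\emph{Case 2: the graph is connected and $n\le L$.} Two distinct perfect
matchings contain opposite halves of some cycle, and this cycle is short. So at
most one perfect matching has $b_\gG=0$. Using $\HB\ge0$, $\Hc\ge0$, and the
Gibbs variational principle, we get
\begin{align*}
  \Phi(\nu)\le\ln\sum_\sigma L^{-L\,b_\gG(\sigma)}
  \le\ln\Bigl(1+\frac{L!}{L^L}\Bigr)\le\frac1L.
\end{align*}

\emph{Case 3: the graph is connected and $n>L$.} We show that this case cannot
occur. Connectivity gives $0<x_e<1$ for all $e\in E$. Let
$\chi_e(\sigma)\defeq1_{\{e\in\sigma\}}-x_e$, and let $\phi_1,\ldots,\phi_r$ be
an orthonormal basis of the span of $\{\chi_e\}_{e\in E}$ in $L^2(\nu)$. The
vectors $(\chi_e(\sigma))_{e\in E}$ have zero row and column sums. On a
connected bipartite graph these constraints have rank $2n-1$, and so
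\begin{align}
  r\le|E|-2n+1.
  \label{eq:rank}
\end{align}

Every $\phi_\ell$ has mean zero. For small $|t|$, the function
$(1+t\phi_\ell)\nu$ is therefore a pmf, and its marginals are
$x_e+t\langle\phi_\ell,\chi_e\rangle$. We have
$-\HB(\mX)-\Hc(\mX)/L=\sum_eu(x_e)$, where
\begin{align*}
  u(x)\defeq x\ln x-\Bigl(1-\frac1L\Bigr)(1-x)\ln(1-x).
\end{align*}
Because $\E_\nu[b_\gG]$ is linear in $\nu$, the second derivative of
$\Phi((1+t\phi_\ell)\nu)$ at $t=0$ equals
\begin{align*}
  -1+\sum_{e\in E}u''(x_e)\,\langle\phi_\ell,\chi_e\rangle^2.
\end{align*}
Parseval's identity gives
$\sum_\ell\langle\phi_\ell,\chi_e\rangle^2=x_e(1-x_e)$. Thus the sum of the $r$
second derivatives is
\begin{align*}
  -r+\sum_{e\in E}\Bigl(1-2x_e+\frac{x_e}{L}\Bigr)=|E|-2n-r+\frac nL.
\end{align*}
By \eqref{eq:rank}, this is at least $n/L-1>0$, which contradicts the
maximality of $\nu$.
\end{proof}

Now let $\nu$ be any pmf on $\Sn$, with marginal matrix $\mX$, and let
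$\sigma\sim\nu$. For every row $i$, draw $L-1$ columns from $\vx_i$,
independently of each other and of everything else. Let $Y_i$ be the multiset
that consists of these columns and $\sigma(i)$. Let $Y\defeq(Y_1,\ldots,Y_n)$,
and let $\nu_Y$ be the law of $\sigma$ given $Y$. It is supported on the
perfect matchings of the graph $\gG_Y$ with edge set $\{(i,j):j\in Y_i\}$.

\begin{lemma}
\label{lem:lists}
It holds that $\Gamma(\nu)\le\E[\Gamma(\nu_Y)]+n/L$.
\end{lemma}

\begin{proof}
The $L$ elements of $Y_i$ are i.i.d.\ with law $\vx_i$. Hence the law of
$\sigma(i)$ given $Y_i$ is their empirical distribution $\hat\vx_i$. The $Y_i$
are independent given $\sigma$, and $Y_i$ depends on $\sigma$ only through
$\sigma(i)$. Therefore,
\begin{align*}
  H(\nu)-\E[H(\nu_Y)]&=I(\sigma;Y)\le\sum_iI(\sigma(i);Y_i)\\
  &=\sum_i\bigl(H(\vx_i)-\E[H(\hat\vx_i)]\bigr).
\end{align*}
Let $\vx_i^Y$ be the law of $\sigma(i)$ given $Y$. Then
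$\E[\vx_i^Y\,|\,Y_i]=\hat\vx_i$, and the concavity of $S$ gives
$\E[S(\vx_i^Y)]\le\E[S(\hat\vx_i)]$. Writing $y\defeq1-x_{i,j}$ and
$\hat y\defeq1-\hat x_{i,j}$, we conclude that
\begin{align*}
  \Gamma(\nu)-\E[\Gamma(\nu_Y)]
  \le\sum_{i,j}\bigl(\E[\hat y\ln\hat y]-y\ln y\bigr).
\end{align*}
A summand with $y=0$ vanishes. Any other summand equals
\begin{align*}
  \E\Bigl[\hat y\ln\frac{\hat y}{y}\Bigr]
  \le\frac{\operatorname{Var}(\hat y)}{y}=\frac{x_{i,j}}{L},
\end{align*}
where we used $\ln t\le t-1$. These bounds add up to $n/L$.
\end{proof}

It remains to choose the marking. For every short cycle $C$ of the complete
bipartite graph, name the halves such that
\begin{align*}
  \nu[C']\cdot\mX^{C''}\le\nu[C'']\cdot\mX^{C'},
\end{align*}
and mark $C'$. The graph $\gG_Y$ inherits this marking.

If $C'\subseteq\sigma$, then no edge of $C''$ belongs to $\sigma$. The edges of
$C''$ lie in distinct rows. Given such a $\sigma$, they appear in $\gG_Y$
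independently, the edge $e$ with probability at most $Lx_e$. Hence
\begin{align*}
  \E[b_{\gG_Y}(\sigma)]
  &\le L^L\sum_{C\text{ short}}\nu[C']\cdot\mX^{C''}\\
  &\le L^L\sum_{C\text{ short}}\sqrt{\nu[C']\,\nu[C'']\cdot\mX^C}.
\end{align*}
A cycle of size $k$ gives $2k$ closed walks that start at a row, and
$\mX\mX^{\mathsf T}$ is stochastic. Therefore,
\begin{align*}
  \sum_{C\text{ short}}\mX^C
  \le\sum_{k=2}^L\frac{\trace\bigl((\mX\mX^{\mathsf T})^k\bigr)}{2k}
  \le\frac n2\ln L.
\end{align*}
The Cauchy--Schwarz inequality and \eqref{eq:cbar} now give
\begin{align*}
  \E[b_{\gG_Y}(\sigma)]\le\frac{L^L}{2}\sqrt{n\cdot\bar c(\nu)\cdot\ln L}.
\end{align*}
Apply Lemma~\ref{lem:marked} to $\nu_Y$, average over $Y$, and use
Lemma~\ref{lem:lists}. Since $(\ln L)^{3/2}\le L/2$, this proves
Proposition~\ref{prop:upper}.

\section{Proof of Proposition~\ref{prop:lower}}
\label{app:lower}

\subsection{Disjoint cycles increase the entropy gap}

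In this subsection, matchings need not be perfect. Let $\gG$ be a bipartite
graph, and let $\vx=(x_e)$ be a positive vector such that
$m_v\defeq1-\sum_{e\ni v}x_e>0$ for every vertex $v$. Let $H_\gG$ be the
largest entropy of a random matching of $\gG$ with edge marginals $\vx$. Define
$\Gamma_\gG\defeq H_\gG-B_\gG$, where
\begin{align*}
  B_\gG\defeq{}&\sum_e\bigl(-x_e\ln x_e+(1-x_e)\ln(1-x_e)\bigr)\\
  &-\sum_vm_v\ln m_v.
\end{align*}
For a subgraph, we use the restriction of $\vx$ and recompute the $m_v$. Note
that $\Gamma_\gG$ is additive over connected components and vanishes if $\gG$
has no edges.

The vector $\vx$ lies in the interior of the matching polytope of $\gG$. Hence
the entropy is maximized by a pmf $\mu(F)=w^F/Z(\gG)$, where
$w^F\defeq\prod_{e\in F}w_e$ for some positive weights $w_e$, and where
$Z(\gG)$ is the sum of $w^F$ over all matchings $F$.

We need the following identity of Heilmann and Lieb~\cite{HL72}. If $u$ is a
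row and $v$ is a column of a weighted bipartite graph $\gG'$, then
\begin{align}
  &Z(\gG')\,Z(\gG'-u-v)-Z(\gG'-u)\,Z(\gG'-v)\nonumber\\
  &\qquad=\sum_Pw^P\,Z(\gG'-P)^2.
  \label{eq:HL}
\end{align}
Here $P$ ranges over the paths from $u$ to $v$, and $\gG'-P$ is obtained by
deleting the vertices of $P$.

The next lemma is a quantitative form of the edge-by-edge step in the proofs of
Gurvits's inequality in~\cite{AO17,SV19}. Identity~\eqref{eq:HL} was used to
detect short cycles in~\cite{Csi16}.

\begin{lemma}
\label{lem:delete}
Let $\gG'$ be obtained from $\gG$ by deleting an edge $e=(u,v)$. Then
$\Gamma_\gG\ge\Gamma_{\gG'}+\varphi$, where
\begin{align*}
  \varphi\defeq\sum_{C\ni e}\mu[C']\cdot\mu[C'']\ge0.
\end{align*}
\end{lemma}

\begin{proof}
Let $\alpha\defeq x_e$ and $Z\defeq Z(\gG)$. Then $Z(\gG')=(1-\alpha)Z$ and
$w_eZ(\gG-u-v)=\alpha Z$. Define
\begin{align*}
  \beta_u\defeq\frac{Z(\gG-u)}{Z},\qquad
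  \beta_v\defeq\frac{w_e\,Z(\gG-v)}{Z}.
\end{align*}
Because $\mu[C']\,\mu[C'']=w^CZ(\gG-C)^2/Z^2$, identity \eqref{eq:HL} reads
$\beta_u\beta_v=\alpha(1-\alpha)-\varphi$. Choose $s,t>0$ with
$st=\alpha/(1-\alpha)$ and $\beta_us=\beta_vt$. Then
\begin{align*}
  \beta_us=\alpha\sqrt{1-\frac{\varphi}{\alpha(1-\alpha)}}
  \le\alpha-\frac{\varphi}{2(1-\alpha)}.
\end{align*}
Let $\gG^*$ be $\gG'$ together with a pendant edge of weight $s$ at $u$ and a
pendant edge of weight $w_et$ at $v$. It holds that
\begin{align}
  \frac{Z(\gG^*)}{Z}=1-\alpha+\beta_us+\beta_vt+\alpha st
  \le\frac{1-\varphi}{1-\alpha}.
  \label{eq:star}
\end{align}

We construct a random matching of $\gG^*$. Start with the matching of $\gG'$ of
maximal entropy. It leaves $u$ uncovered with probability $m_u+\alpha$, where
$m_u$ refers to $\gG$. In that event, add the pendant edge at $u$ with
probability $\alpha/(m_u+\alpha)$. Do the same at $v$ with an independent coin.
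Both pendant edges then have marginal $\alpha$. With $h$ denoting the binary
entropy function, the entropy of the resulting matching is
\begin{align*}
  H^*&=H_{\gG'}+\sum_{y\in\{u,v\}}(m_y+\alpha)\,
       h\Bigl(\frac{\alpha}{m_y+\alpha}\Bigr)\\
  &=H_{\gG'}+B_\gG-B_{\gG'}+h(\alpha).
\end{align*}
On the other hand, $H_\gG=\ln Z-\sum_{e'}x_{e'}\ln w_{e'}$. The Gibbs
variational principle on $\gG^*$ and \eqref{eq:star} therefore give
\begin{align*}
  H^*&\le H_\gG+\ln\frac{Z(\gG^*)}{Z}-\alpha\ln(st)\\
  &\le H_\gG+\ln(1-\varphi)+h(\alpha).
\end{align*}
Comparing the two displays proves the claim.
\end{proof}

\begin{lemma}
\label{lem:cycles}
Let $\mX$ and $\nu$ be as in Proposition~\ref{prop:lower}. For every, possibly
empty, family $\mathcal C$ of vertex-disjoint cycles in the support of $\mX$,
it holds that
\begin{align*}
  \Gamma(\nu)\ge\sum_{C\in\mathcal C}\mX^C.
\end{align*}
\end{lemma}

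\begin{proof}
Let $\gG$ be the support graph of $\mX$, and apply the above definitions to
$\vx\defeq(1-\epsilon)\mX$, where $0<\epsilon<1$. Repeated use of
Lemma~\ref{lem:delete} shows that the gap of every subgraph is non-negative and
that $\Gamma_\gG\ge\sum_{C\in\mathcal C}\Gamma_C$. One more deletion gives
$\Gamma_C\ge\mu_C[C']\,\mu_C[C'']$, where $\mu_C$ is the pmf of maximal entropy
on the matchings of $C$.

Encode a matching of $C$ by the indicators of the edges in $C'$ and the
complemented indicators of the edges in $C''$. The matching constraints become
inequalities between neighboring coordinates. They define a distributive
lattice on which $\mu_C$ is log-modular. By the FKG inequality~\cite{FKG71},
increasing events are positively correlated, and so are decreasing events.
Hence $\mu_C[C']\,\mu_C[C'']\ge\prod_{e\in C}x_e$.

Finally, let $\epsilon\to0$. Then $B_\gG\to\HB(\mX)$. Along a subsequence, the
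entropy maximizers on $\gG$ converge to a pmf with marginals $\mX$. This limit
is supported on perfect matchings, and so its entropy is at most $H(\nu)$.
\end{proof}

\subsection{Counting the cycles of two samples}

Lemma~\ref{lem:cycles} shows that $\Gamma(\nu)\ge0$. Let $\sigma_1,\sigma_2$ be
independent samples from $\nu$. Call an edge $e$ \emph{light} if $x_e<\e^{-L}$.
The cycles of $\sigma_1\cup\sigma_2$ are vertex-disjoint, and each is of at
least one of the following three types.

\emph{Cycles that are not short.} There are at most $n/L$ of them.

\emph{Short cycles without light edges.} Let $\mathcal C$ be a maximal
vertex-disjoint family of such cycles in the complete bipartite graph. By
Lemma~\ref{lem:cycles}, $|\mathcal C|\le\e^{2L^2}\Gamma(\nu)$. Every cycle of
this type meets one of the at most $2L|\mathcal C|$ vertices of the family. So
$\sigma_1\cup\sigma_2$ has at most $2L\,\e^{2L^2}\Gamma(\nu)$ cycles of this
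type.

\emph{Cycles with a light edge.} In every cycle that contains a light edge of
$\sigma_1$, select the first row $i$ for which $(i,\sigma_1(i))$ is light. Let
$T$ be the set of selected rows.

We claim that $\sigma_1$ is determined by $\sigma_2$, by $T$, and by the
restriction of $\sigma_1$ to $[n]\setminus T$. Indeed, for $i\in T$, start at
the column $\sigma_2(i)$ and alternately follow known edges of $\sigma_1$ and
edges of $\sigma_2$. Since $i$ is the only selected row of its cycle, the first
column without a known edge of $\sigma_1$ is $\sigma_1(i)$.

Consequently, for fixed $\sigma_2$, the numbers
$2^{-n}\prod_{i\notin T}x_{i,\sigma_1(i)}$ sum to at most $1$ over $\sigma_1$.
Bounding the entropy by the cross-entropy and averaging over $\sigma_2$, we
obtain
\begin{align*}
  H(\nu)\le n\ln2+\sum_iH(\vx_i)-L\cdot\E[|T|].
\end{align*}
On the other hand, $H(\nu)\ge\HB(\mX)\ge\sum_iH(\vx_i)-n$. Therefore,
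$\E[|T|]\le(1+\ln2)\,n/L\le2n/L$. The same bound holds with $\sigma_1$ and
$\sigma_2$ exchanged, so the mean number of cycles of the third type is at most
$4n/L$.

Adding the three bounds proves Proposition~\ref{prop:lower}.

\section{Proof of Proposition~\ref{prop:det}}
\label{app:det}

We replace the random columns of $\mR$ by their covariance matrices, one at a
time. This is modeled on Gurvits's induction for the capacity of a stable
polynomial~\cite{Gur08}, with the inequality in the opposite direction. The
quantity reached at the end, $\e^{-n}$ times the capacity, also describes the
free-probability analogue of $\det(\mR)^2$~\cite{MS24}.

Let $q\defeq1/9$, and write $\|U\|\defeq\E[U^q]^{1/q}$ for $U\ge0$. Let
$\xi,\xi_1,\xi_2,\ldots$ be independent real standard Gaussian variables. We
will use the numerical value
\begin{align}
  \e^q\,\E\bigl[|\xi|^{2q}\bigr]
  =\frac{(2\e)^{1/9}}{\sqrt\pi}\int_0^\infty t^{-7/18}\e^{-t}\,\mathrm dt
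  =0.997\ldots,
  \label{eq:num}
\end{align}
which shows that $\|\xi^2\|<1/\e$. (The integral is the value
$1.4642\ldots$ of the Gamma function at $11/18$.)

\subsection{Two scalar inequalities}

\begin{lemma}
\label{lem:one}
For all $s\ge0$ and $z>0$, it holds that
\begin{align*}
  \|s+\xi^2\|\le\e^{sz-1}\Bigl(1+\frac1z\Bigr).
\end{align*}
\end{lemma}

\begin{proof}
The case $s=0$ follows from \eqref{eq:num}. For $s>0$, the right-hand side is
minimized by the solution $z=z(s)$ of $s\,z(1+z)=1$. Let $w(s)$ be the $q$-th
power of the minimum, and let $m(s)\defeq\E[(s+\xi^2)^q]$. The ratio $m/w$
tends to $1$ as $s\to\infty$, and it tends to the number in \eqref{eq:num} as
$s\to0$. We show that $m/w$ never exceeds the larger of these limits.

Let $m_a\defeq\E[(s+\xi^2)^a]$. Gaussian integration by parts, applied to
$\E[\xi\cdot\xi(s+\xi^2)^{q-1}]$, gives
\begin{align*}
  m_q-s\,m_{q-1}=m_{q-1}+2(q-1)(m_{q-1}-s\,m_{q-2}).
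\end{align*}
Equivalently, $\mathcal Dm=0$, where
\begin{align*}
  \mathcal Dy\defeq2s\,y''+(1-2q-s)\,y'+q\,y.
\end{align*}
We have $w'=qzw$ and $s\,z'=-z(1+z)/(1+2z)$. Substituting these gives
\begin{align*}
  \mathcal Dw=q\,w\cdot\frac{z^2}{1+z}\cdot\Bigl(\frac{1}{1+2z}-2q\Bigr).
\end{align*}
Since $z(s)$ decreases from $\infty$ to $0$, there is an $s_*>0$ such that
$\mathcal Dw<0$ on $(0,s_*)$ and $\mathcal Dw>0$ on $(s_*,\infty)$.

Let $\rho(s)\defeq s^{1/2-q}\e^{-s/2}$ and $W\defeq\rho\cdot(m'w-mw')$. Then
\begin{align*}
  W'=-\frac{\rho\,m}{2s}\cdot\mathcal Dw,\qquad\lim_{s\to\infty}W(s)=0.
\end{align*}
Hence $W$ is positive on $[s_*,\infty)$ and increasing on $(0,s_*)$. Because
$(m/w)'$ has the sign of $W$, the ratio $m/w$ is either increasing, or first
decreasing and then increasing. In both cases, $m/w\le1$.
\end{proof}

\begin{lemma}
\label{lem:many}
For all $\lambda_1,\ldots,\lambda_k>0$, it holds that
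\begin{align*}
  \Bigl\|\sum_{i=1}^k\lambda_i\xi_i^2\Bigr\|
  \le\frac1\e\prod_{i=1}^k(1+\lambda_i).
\end{align*}
\end{lemma}

\begin{proof}
Let $s\ge0$, $\lambda>0$, $r\defeq\lambda/(1+\lambda)$, and $y\defeq1/(s+r)$.
Lemma~\ref{lem:one}, applied to $s/\lambda$ and $z=\lambda y$, gives
\begin{align*}
  \|s+\lambda\xi^2\|&\le(s+r)\cdot\e^{-ry}(1+\lambda y)\\
  &\le(s+r)\cdot\e^{-r}(1+\lambda).
\end{align*}
The second step holds because $\e^{-ry}(1+\lambda y)$, as a function of $y>0$,
is largest at $y=1$. By conditioning on the other variables, we can therefore
replace $\lambda_i\xi_i^2$ by the constant $r_i\defeq\lambda_i/(1+\lambda_i)$
at the cost of the factor $\e^{-r_i}(1+\lambda_i)$. Doing so for every $i$, and
writing $t\defeq\sum_ir_i$, we obtain the bound
$t\,\e^{-t}\prod_i(1+\lambda_i)$. Finally, $t\,\e^{-t}\le1/\e$.
\end{proof}

\subsection{Induction over the columns}

Assume first that all entries of $\mA$ are positive. By Sinkhorn's
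theorem~\cite{Sin64}, there are $z_1,\ldots,z_n>0$ such that the matrix $\mX$
with entries
\begin{align*}
  x_{i,j}\defeq\frac{a_{i,j}z_j}{d_i},\qquad d_i\defeq\sum_ja_{i,j}z_j,
\end{align*}
is doubly stochastic. For $k=0,\ldots,n$, we define the following objects.
\begin{itemize}
\item $V_k$ is the orthogonal complement of the columns $k+1,\ldots,n$ of
  $\mR$. Almost surely, it has dimension $k$.
\item $v_k$ is the Gram determinant of these columns.
\item $\mB_k\defeq\sum_{j\le k}z_j\diag(a_{1,j},\ldots,a_{n,j})$.
\item $F_k\defeq v_k\cdot\det(\mB_k|_{V_k})$, where $\mB_k|_{V_k}$ is the
  restriction of the quadratic form $\mB_k$ to $V_k$, written in an orthonormal
  basis.
\end{itemize}
Empty determinants equal $1$. Thus $F_0=\det(\mR)^2$ and $F_n=\prod_id_i$.

Fix $k\ge1$ and condition on the columns $k+1,\ldots,n$, which determine $F_k$.
Let $\mB\defeq\mB_{k-1}|_{V_k}$ and $\mD\defeq(\mB_k-\mB_{k-1})|_{V_k}$. The
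orthogonal projection $\mathbf y$ of the $k$-th column onto $V_k$ is a centered
Gaussian vector with covariance matrix $\mD/z_k$. Moreover,
$v_{k-1}=v_k\cdot\mathbf y^{\mathsf T}\mathbf y$, and $V_{k-1}$ is the
orthogonal complement of $\mathbf y$ in $V_k$.

If $k\ge2$, then $\mB$ is positive definite, and the cofactor formula gives
\begin{align*}
  F_{k-1}=v_k\det(\mB)\cdot\mathbf y^{\mathsf T}\mB^{-1}\mathbf y.
\end{align*}
Let $\lambda_1,\ldots,\lambda_k>0$ be the eigenvalues of $\mB^{-1}\mD$. Then
$\mathbf y^{\mathsf T}\mB^{-1}\mathbf y$ has the law of
$z_k^{-1}\sum_i\lambda_i\xi_i^2$, whereas
$F_k=v_k\det(\mB)\prod_i(1+\lambda_i)$. By Lemma~\ref{lem:many},
\begin{align}
  \E\bigl[F_{k-1}^q\bigm|\text{columns }k+1,\ldots,n\bigr]
  \le\Bigl(\frac{F_k}{\e\,z_k}\Bigr)^q.
  \label{eq:step}
\end{align}
If $k=1$, then $F_0$ has the conditional law of $F_1\xi^2/z_1$, and
\eqref{eq:step} follows from \eqref{eq:num}.

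Iterating \eqref{eq:step}, and using $\Hc(\mX)\le n$ and \eqref{eq:Bethe}, we
obtain
\begin{align*}
  \ln\|F_0\|&\le\sum_i\ln d_i-\sum_j\ln z_j-n\\
  &=\sum_{i,j}x_{i,j}\ln\frac{a_{i,j}}{x_{i,j}}-n\le\ln\permB(\mA).
\end{align*}

For general $\mA$, add $\epsilon>0$ to all entries and let
$\epsilon\downarrow0$. The moment converges by dominated convergence. The
objective functions in \eqref{eq:Bethe} are continuous on the compact set of
doubly stochastic matrices. They decrease pointwise to the objective function
for $\mA$, taken to be $-\infty$ if the support condition fails. Hence their
maxima converge to $\ln\permB(\mA)$.

\section{Proof of Theorem~\ref{thm:counter}}
\label{app:counter}

A \emph{route} is a directed cycle through the hub. Every branch contains $2^N$
routes, and the only other directed cycles are the self-loops. Since the hub
has no self-loop, $\perm(\mA)=k\,2^N$.

\subsection{Lower bound on the degree-$M$ Bethe permanent}

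Let $M\le k$ and consider a random $M$-cover. For every vertex other than the
hub, relabel its $M$ rows so that the self-loop lifts to the identity matrix.
This does not change the permanent, and the permutations on the other arcs
remain independent and uniform.

Assign routes in $M$ distinct branches to the $M$ copies of the hub. There are
$k(k-1)\cdots(k-M+1)\,2^{NM}$ such assignments. Lift each route, starting at
its copy of the hub. The lifted routes are disjoint away from the hub, and they
end at independent and uniform copies of the hub. With probability $M!/M^M$,
these endpoints are distinct. In that event, the lifted routes and the
self-loops at all unvisited vertices form a permutation of weight $1$.
Different assignments give different permutations.

Since $(k-i)/k\ge(M-i)/M$ for $0\le i<M$, it follows that
\begin{align*}
  \permBM{M}(\mA)^M\ge\bigl(k\,2^N\bigr)^M\Bigl(\frac{M!}{M^M}\Bigr)^2
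  \ge\Bigl(\frac{\perm(\mA)}{\e^2}\Bigr)^M.
\end{align*}

\subsection{Upper bound on the Bethe permanent}

Let $\mX$ be doubly stochastic and supported on the arcs and self-loops. For a
vertex $v$ other than the hub, let $t_v\defeq1-x_{v,v}$. This is both the total
weight of the arcs entering $v$ and the total weight of the arcs leaving $v$,
self-loop excluded. Hence, for every $\ell\in[N]$, the values $t_v$ of the $2k$
vertices in the $\ell$-th layers sum to $1$. Their squares sum to at least
$1/(2k)$.

The row of the hub contributes at most $\ln(2k)$ to $\HB(\mX)$. A row in a last
layer has at most two non-zero entries and contributes $0$. By the concavity
and symmetry of $S$, any other row, with $t=t_v$, contributes at most
\begin{align*}
  S\Bigl(1-t,\frac t2,\frac t2\Bigr)
  &=t\ln2-\sum_{m\ge2}\frac{1-2^{1-m}}{m(m-1)}\,t^m\\
  &\le t\ln2-\frac{t^2}{4}.
\end{align*}
Summing over all rows, we obtain
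\begin{align*}
  \ln\permB(\mA)&\le\ln(2k)+(N-1)\Bigl(\ln2-\frac1{8k}\Bigr)\\
  &=\ln\perm(\mA)-\frac{N-1}{8k}.
\end{align*}

\end{document}
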